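# Price Intractability of Prediction Markets: PSPACE-Hardness under Periodic Trading Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When risk-averse traders take turns with an automated market maker, the price converges. For traders with exponential utility the limit has a closed form. For constant relative risk aversion (CRRA), Yu, Gao, Wu and Wang proposed an approximation that performs well in simulations. We show that, unless P = PSPACE, no polynomial-time approximation has a nontrivial constant worst-case error, even if it is told the trading sequence. Fix any rational CRRA parameter; logarithmic utility is included. In a market with two outcomes, the logarithmic market scoring rule (LMSR) and a prescribed periodic trading sequence, it is PSPACE-hard to decide whether the limiting price is at least $1-\varepsilon$ or at most $\varepsilon$. The same holds for a CRRA market maker whose risk aversion and wealth are part of the input. The hard markets have beliefs exponentially close to 0 and 1 and three exponentially wealthy traders, and a trader may appear several times per period. Under the LMSR, large numbers are necessary: the limit can be approximated in pseudo-polynomial time. Uniformly random arrivals are not covered.

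**Keywords:** prediction markets, automated market makers, computational complexity

## 1 Introduction

The price in a prediction market is read as a summary of what the traders believe. That reading needs an account of how beliefs, wealth and risk attitudes determine the price at which trading stops.

Yu, Gao, Wu and Wang [16] give such an account for myopic traders who return repeatedly to a utility-based market maker. They prove convergence to a Pareto optimal allocation, and they compute the limiting price explicitly for exponential utility and for a family of risk measures. For CRRA traders they reduce the price to a system of equations. That system contains Pareto weights that depend on the whole trading history. They therefore substitute heuristic weights and obtain the *Pareto Optimal Induced* (POI) price, which is very accurate in their experiments. This leaves two questions.

1. Can the limiting price be obtained from the market data and the trading sequence without running the market?
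2. If not, what accuracy can an efficient approximation guarantee?

We answer both in the worst case, for periodic trading sequences.

Firstly, we prove that it is PSPACE-hard to tell a limiting price near 0 from one near 1. This holds in a binary LMSR market, for every fixed rational CRRA parameter. The constant forecast $1/2$ never errs by more than $1/2$. Unless P = PSPACE, no polynomial-time method achieves a smaller constant. In contrast, the competitive price for logarithmic traders is simply their wealth-weighted mean belief [15].

Secondly, we identify the mechanism. A nearly certain trader keeps a tiny position in the security she does not believe in, and its size records the price at her last visit. When the price later reaches the opposite extreme, she sells that position and the recorded value reappears in the price. Identical traders can thus serve as memory cells, and one further trader evaluates Boolean gates on them.

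Thirdly, we delimit the result. Our instances use numbers with polynomially many bits. We show that if wealths and belief odds are polynomially bounded, along with their reciprocals, then simulation approximates the LMSR limit in polynomial time.

It follows that an accuracy theorem for the POI price, or for any efficient successor, must restrict the market data or the trading sequence, unless P = PSPACE. The experiments and the large-population statement in [16] use uniformly random arrivals, and our results do not contradict them.

Section 2 describes the model and Section 3 states the main results. Section 4 analyzes a single trade at extreme prices. Section 5 builds the hard markets, and Section 6 concludes. All proofs are in the Appendix.

### 1.1 Related Research

The LMSR is due to Hanson [9], and utility-based market makers to Chen and Pennock [4]. Sethi and Vaughan [12] prove convergence in binary markets with risk-averse traders. They observe that the limit depends on the trading order, and find numerically that it is close to a budget-weighted mean belief. Frongillo and Reid [6] identify trading among risk-measure agents with a convex minimization algorithm. The closest work is [16], whose model we use. More recently, Huang, Wang and Wang [10] study convergence and first-mover effects for two traders and a constant-function market maker. To our knowledge, no complexity lower bound was known for the limiting price in these models.

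Known hardness results for market makers concern quoting a price when there are exponentially many outcomes. That task is #P-hard for the LMSR [3] and for the logarithmic-utility market maker [11]. Our markets have two outcomes, and each trade is easy to compute. Aspnes et al. [1] prove hardness of prediction in a stock market model with many trading strategies, and Weinberger [14] gives a PSPACE-completeness result for reachability in a general model of market dynamics. Here the trading rule is fixed: all traders maximize the expectation of the same textbook utility function.

Our theorem belongs with results showing that the particular solution selected by a process can be PSPACE-hard to find. Examples are the Lemke–Howson algorithm [7], the simplex method [5] and online gradient descent [2]. Like [5], we reduce from circuit iteration. We use the dual-rail encoding of Goldschlager [8]. Replacing sums of exponentials by maxima is the standard device of ultradiscretization [13].

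**Notations.** We write $t^+=\max\{t,0\}$ and

$$\operatorname{sp}(t)=\ln(1+e^t),\qquad s\oplus t=\max\{s,\,t,\,s+t\}.$$

Thus $s\oplus t=s+t^+$ if $s\ge0$, and $s\oplus t=\max\{s,t\}$ if $s\le0$. Constants in $O(\cdot)$ depend only on the traders' risk parameter $\gamma$.

## 2 Market Model and Trading Process

There are two outcomes, and security $i$ pays one dollar in outcome $i$. Trader $j\in\{1,\dots,J\}$ has a strictly positive belief $(\pi_{1,j},\pi_{2,j})$. Her net position $\mathbf x_j$ starts at $(w_j,w_j)$ with $w_j>0$. Her utility is

$$V_j(\mathbf x)=\sum_{i=1}^2\pi_{i,j}\,x_i^\gamma/\gamma,\qquad \gamma<1,$$

with $\ln x_i$ in place of $x_i^\gamma/\gamma$ when $\gamma=0$. Put $r=1-\gamma$ and $W=\sum_jw_j$.

The market maker has a utility $U$ and starts with the riskless position $(W_0,W_0)$. At each step, the scheduled trader makes her best trade among those that do not lower $U$. The price $\mathbf p$ is the normalized gradient of $U$. A *periodic trading sequence* repeats a word of length $\ell$ in which every trader occurs at least once.

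We consider two market makers from [16], both with uniform belief. Let $Z=\ln(p_1/p_2)$. Let $y_i$ be the market maker's position in outcome $i$, measured from its infimum on the initial level set of $U$. Then

$$y_1=\phi(-Z),\qquad y_2=\phi(Z)$$

for a positive increasing function $\phi$.

- **LMSR.** Exponential utility with unit risk aversion gives $y_i=-\ln p_i$, so $\phi=\operatorname{sp}$.
- **CRRA market maker.** The risk parameter $\gamma_m=-k$ and wealth $W_0=k$ give

$$\phi(Z)=2^{-1/k}\,k\left(\exp\Big(\tfrac1k\operatorname{sp}\big(\tfrac{k}{k+1}Z\big)\Big)-1\right).$$

The total supply of each security is $\Omega=W+\phi(0)$, and every holding lies in $(0,\Omega]$. Our construction needs only the following property of $\phi$.

**Assumption 1.** $\operatorname{sp}(Z-1)\le\phi(Z)\le\operatorname{sp}(Z+1)$ whenever $|Z|\le W+3$.

It implies $\phi(0)<2$ and $\phi(W+3)>\Omega$, so the price never leaves this range.

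**Lemma 2.1.** *The LMSR satisfies Assumption 1. So does the CRRA market maker with $k=\lceil W\rceil^3$, provided $W$ exceeds an absolute constant.*

Marginal utility is infinite at zero, so optimal trades are interior. A trade that takes the trader from $\mathbf x$ to $\mathbf x'$ therefore satisfies

$$x_i'+y_i'=x_i+y_i,\qquad \frac{p_1'}{p_2'}=\frac{\pi_1}{\pi_2}\Big(\frac{x_2'}{x_1'}\Big)^r. \tag{1}$$

A trader's utility never decreases. By concavity, if she holds $\mathbf x$ at some time and $\mathbf x'$ at any later time, then

$$\pi_1x_1^{-r}(x_1'-x_1)+\pi_2x_2^{-r}(x_2'-x_2)\ge0. \tag{2}$$

The convergence theorem of [16, Section 3] applies to these markets: if every trader appears infinitely often, the positions and the price converge. We use it only to define $p^*$, the limit of $p_1$.

## 3 Complexity of the Limiting Price

An instance lists rational beliefs and wealths in binary, together with one period of the trading sequence written out in full.

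**Theorem 3.1.** *Fix a rational $\gamma<1$ and $\varepsilon\in(0,1/2)$. Given a binary LMSR market with CRRA parameter $\gamma$ and a periodic trading sequence, it is PSPACE-hard to distinguish $p^*\ge1-\varepsilon$ from $p^*\le\varepsilon$. This holds even if there are only five distinct beliefs and all but three traders have wealth $1/2$.*

*The same is true for a CRRA market maker whose parameters $\gamma_m$ and $W_0$ are given in binary as part of the input.*

**Corollary 3.2.** *For the instances of Theorem 3.1, the following hold.*

*(i) Unless P = PSPACE, no polynomial-time algorithm always approximates $p^*$ within $1/2-\varepsilon$.*

*(ii) Unless NP = PSPACE, there is no system of polynomial-size, efficiently checkable certificates that exist whenever $p^*\ge1-\varepsilon$ and never when $p^*\le\varepsilon$.*

Part (ii) concerns implicit descriptions of the price. One might hope to complete the equations of [16] by further conditions that determine the Pareto weights. If an approximate solution could be written down and checked in polynomial time, and approximately determined $p^*$, it would be such a certificate.

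The construction also has a consequence that needs no complexity assumption.

**Corollary 3.3.** *For every rational $\gamma<1$ and $\varepsilon\in(0,1/2)$ there is a binary LMSR market with a periodic trading sequence and $p^*\le\varepsilon$, such that deleting one trader, who owns less than a fraction $\varepsilon$ of the wealth, gives $p^*\ge1-\varepsilon$.*

Finally, the LMSR part of Theorem 3.1 cannot be extended to data of polynomial magnitude unless P = PSPACE.

**Proposition 3.4.** *Fix a rational $\gamma<1$. Consider binary LMSR markets with periodic trading sequences in which all $w_j$ and all odds $\pi_{1,j}/\pi_{2,j}$ lie in $[1/B,B]$. Then $p^*$ can be computed within $\varepsilon$ in time polynomial in the input length, $B$ and $1/\varepsilon$.*

## 4 Trading at Extreme Prices

Fix a large scale $M$, and call $z=Z/M$ the *level* of the market.

A *bull* of *conviction* $c$ is a trader with $\pi_1/\pi_2=e^{Mc}$. Her *memory* is the real number $s$ defined by $x_2=\operatorname{sp}(Ms)$. Positive memory means that she holds about $Ms$ units of the security she doubts. Negative memory means that she holds about $e^{Ms}$ units.

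A *bear* of conviction $c$ has $\pi_2/\pi_1=e^{Mc}$, and her memory is defined by $x_1=\operatorname{sp}(Ms)$. Every statement about bulls holds for bears after exchanging the securities and replacing $z$ by $-z$.

Throughout this section, Assumption 1 holds and $\Omega\ge4$. Bulls and bears have initial wealth at least $1/2$ and convictions $1\le c=O(1)$. The quantity

$$\delta=(\ln\Omega)/M$$

is smaller than a sufficiently small constant depending on $\gamma$. Note that $1/M\le\delta$.

Let $G(t)=(c+r\min\{t,0\})\oplus t$. This function equals $c+t$ for $t\ge0$ and $\max\{c+rt,t\}$ for $t\le0$. It is an increasing piecewise linear bijection of $\mathbb R$ with slopes in $\{1,r\}$. The *ideal rule* for a bull is the Lipschitz map $(z,s)\mapsto(\hat z,\hat s)$ given by

$$u=z\oplus s,\qquad \hat s=G^{-1}(u),\qquad \hat z=c+r\min\{\hat s,0\}.$$

Call the trade *regular* if $c+(r-1)\min\{u,0\}\ge2r$.

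**Lemma 4.1.** *After a bull trades, the level and her memory are within $O(\delta)$ of $\hat z$ and $\hat s$. If the trade is regular, then*

$$(\hat z,\hat s)=\begin{cases}(c,\;u-c)&\text{if }u\ge c,\\[2pt] \big(u,\;(u-c)/r\big)&\text{if }u\le c.\end{cases} \tag{3}$$

**Example 1.** Take logarithmic utility and a bull of conviction 15 with nonpositive memory. Under (3), a visit at level 7 leaves the level unchanged and sets her memory to $-8$. If she next visits at level $-9$, she lifts the level to $-8$. Had her first visit been at level 5, her memory would have been $-10$, and her second visit would have left the level at $-9$. So she stores a bit without disturbing the price and reveals it later.

The next lemma says that holdings of a favored security are essentially never given back.

**Lemma 4.2.** *Suppose a bull makes a regular trade starting from a level $z=O(1)$. Whatever the subsequent trading sequence, her holding of security 1 never falls more than one unit below its value just after that trade.*

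## 5 Limiting Price of a Circuit Market

Let $F:\{0,1\}^d\to\{0,1\}^d$ be a circuit of two-input AND and OR gates without constants, and let $\mathbf v\in\{0,1\}^d$. Write $b_t$ for the first coordinate of $F^t(\mathbf v)$. We are given $T_0\ge1$ and promised that $b_t$ equals a fixed bit $b$ for all $t\ge T_0$. We construct a market whose limiting price is close to $b$.

### 5.1 Traders and Trading Sequence

Define the constants

$$g=\lceil2r^2\rceil+2,\qquad a=2g,\qquad h=\frac{a-1}{r},\qquad \eta=\frac1{3g}.$$

They satisfy $g\ge3$, $a\ge8r$ and $h\ge\max\{4r,6\}$. The traders are listed below; the integers $E,T,m$ are chosen at the end of this subsection.

| Trader | Belief | Initial wealth |
|---|---|---|
| high whale $\mathsf H$ | bull, conviction $h$ | $T$ |
| low whale $\mathsf L$ | bear, conviction $a+1$ | $2ET$ |
| neutral trader $\mathsf N$ | $(1/2,1/2)$ | $8T/m$ |
| accumulator $\mathsf A$, starter $\mathsf S$ | bears, conviction $a$ | $1/2$ |
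| registers $\mathsf R$ | bulls, conviction $h+ra$ | $1/2$ |

Traders of wealth $1/2$ are called *small*. Their initial memory lies in $[-\delta,0]$.

A register *holds 1* if $|s+a|\le\eta$, and *holds 0* if $s\le-a-1$. A *wire* is a set of $g$ registers, and it carries a bit if all of them hold that bit.

In each period the market evaluates the following gates in order. A gate may write to any number of wires. Each wire has one writer and one reader.

1. A START gate, which outputs 0 in the first period and 1 afterwards.
2. A COPY gate for each of $d$ *state wires*. In the first period these wires have not been written, and they will be read as 1.
3. For each $i$ with $v_i=0$, an AND of the $i$-th copy with the output of START.
4. The gates of $F$, in topological order, applied to the resulting $d$ bits.
5. A COPY gate for each output of $F$, writing to the corresponding state wire. The gate for the first coordinate also writes to three *report wires* and to $K$ additional *drain registers*.

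If the gates work correctly, the state wires carry $F^t(\mathbf v)$ after period $t$.

Each gate is implemented by a word made of a *head* and a *tail*. One period consists of these words, followed by REPORT and DRAIN.

| Word | Head | Tail |
|---|---|---|
| START | $\mathsf{HS}$ | each output register once |
| COPY, AND | $\mathsf{LRA}$ for each input register $\mathsf R$; then $\mathsf{HAHA}$ | each output register once |
| OR | $\mathsf{LR}_i\mathsf R_i'\mathsf A$ for $i=1,\dots,g$, where $\mathsf R_i,\mathsf R_i'$ are the $i$-th registers of the two inputs; then $\mathsf{HAHA}$ | each output register once |
| REPORT | $\mathsf{LRA}$ for each of the $3g$ report registers; then $\mathsf{HAHA}$ | $\mathsf N$ |
| DRAIN | $\mathsf L$ | $\mathsf{RL}$ for each drain register $\mathsf R$ |

Let $Q$ be the number of whale trades in the heads of one period. It does not depend on $K$. Set

$$E=Q\lceil a+h+2\rceil,\qquad K=8E^2.$$

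This fixes the period length $\ell$, and $J,E,K\le\ell$.

Choose an integer $q\ge\max\{\ell,\log_2T_0\}$ that also exceeds a sufficiently large constant depending on $\gamma$. Let $\kappa$ be the least common denominator of $h$ and $ra$. Put

$$m=\kappa\,q^{\lceil4+1/r\rceil},\qquad M=m\ln2,\qquad T=4^q,\qquad \tau=T/M.$$

All belief odds are then integer powers of 2, and the instance has size polynomial in $q$. Use either market maker of Lemma 2.1. Since $\ln\Omega=O(q)$, we have

$$\ell^2\delta=O(1/q),\qquad \tau\ge 2^qT_0/M. \tag{4}$$

Thus $\ell^2\delta$ is as small as we need, and $\tau$ exceeds $T_0$ times any fixed polynomial in $q$.

The initial memories of $\mathsf H$ and $\mathsf L$ lie in $[\tau-1,\tau]$ and $[2E\tau-1,2E\tau]$, respectively. The initial wealth of $\mathsf N$ lies in $[5\tau,6\tau]$.

### 5.2 Computation and Limiting Price

The whales reset the level, and doing so uses up their memory. Call a period *funded* if both whales begin it with memory at least $3K$.

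**Proposition 5.1.** *Suppose periods $1,\dots,t$ are funded. Then $t\le\tau$, and the following hold in period $t$.*

*(a) The state wires end up carrying $F^t(\mathbf v)$, and all small traders end with nonpositive memory. The level stays within $O(\ell\delta)$ of $[-a-1,h]$, and all trades of bulls and bears are regular.*

*(b) The memory of $\mathsf H$ falls by an amount in $[1,E]$. The memory of $\mathsf L$ falls by an amount in $[-1,E]$ if $b_t=0$, and in $[K/2,2K]$ if $b_t=1$.*

*(c) Both holdings of $\mathsf N$ stay at least $3\tau$. If $b_t=1$, she gives up some of security 1 and gains between $M$ and $EM$ units of security 2. If $b_t=0$, the securities are exchanged.*

Eventually a whale runs out and the gates fail, while trading continues forever. We do not need to follow that phase. By (b), the bit $b$ decides which whale runs out first, and hence which security becomes scarce. By (c), the neutral trader has by then collected a large amount of the other security. Lemma 4.2 prevents her from ever rebalancing, so her marginal valuation confines the limiting price.

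**Proposition 5.2.** *The circuit market satisfies $|p^*-b|\le1/q$.*

## 6 Conclusion

Under the LMSR, replacing exponential traders by CRRA traders turns the limiting price from an explicit geometric mean into a quantity that is PSPACE-hard to approximate. This happens already with two outcomes and a periodic trading sequence, when the data are written in binary.

Several cases remain open. Our construction needs a prescribed order with repeated visits, so it does not treat uniformly random arrivals, or orders in which each trader appears once per period. It also uses both extreme beliefs and large wealth, whereas Proposition 3.4 only shows that the data cannot all be moderate. Finally, our CRRA market maker is highly risk averse, and we do not know whether hardness persists for a fixed $\gamma_m$.

## A Proofs of Main Results

### A.1 Proofs of Results in Sections 2 and 4

**Proof of Lemma 2.1.** The claim is immediate for the LMSR. For the CRRA market maker and $|Z|\le W+3$, expanding the exponential gives

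$$\phi(Z)=\big(1+O(W/k)\big)\operatorname{sp}\big(Z+O(W/k)\big).$$

The derivative of $\ln\operatorname{sp}(t)$ is at least $1/(2+2t^+)$. Hence $\phi(Z)=\operatorname{sp}(Z+O(W^2/k))$, and $W^2/k\le1/W$. ∎

**Proof of Lemma 4.1.** Apply (2) to the bull's initial position $(w,w)$. It shows that at all times

$$x_1\ge w-e^{-Mc}\Omega\ge1/4.$$

Let primes denote values after the trade. Then $|\ln x_1'|\le\ln\Omega$. If $s'\le0$, then $\frac12e^{Ms'}\le x_2'\le e^{Ms'}$. If $s'\ge0$, then $\ln2\le x_2'\le\Omega$. In both cases $|\ln x_2'-M\min\{s',0\}|\le\ln\Omega$. The first-order condition in (1) therefore gives

$$z'=c+r\min\{s',0\}+O(\delta). \tag{5}$$

Conservation of security 2 reads

$$\phi(Mz')+\operatorname{sp}(Ms')=\phi(Mz)+\operatorname{sp}(Ms).$$

By Assumption 1, we may replace $\phi$ by $\operatorname{sp}$ after shifting $z$ and $z'$ by at most $1/M$. Moreover,

$$\operatorname{sp}(X)+\operatorname{sp}(Y)=\ln\big(1+e^X+e^Y+e^{X+Y}\big),$$

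and the sum of the three exponentials lies between $e^{X\oplus Y}$ and $3e^{X\oplus Y}$. Since $\oplus$ is 1-Lipschitz in each argument, $z'\oplus s'=u+O(1/M)$.

Together with (5), this gives $G(s')=u+O(\delta)$. Hence $s'=\hat s+O(\delta)$, and (5) gives $z'=\hat z+O(\delta)$.

It remains to check (3). If $u\ge c$, then $G(u-c)=u$. If $u\le c$, put $t=(u-c)/r\le0$, so that $G(t)=\max\{u,t\}$. The inequality $t\le u$ is clear for $u\ge0$. For $u<0$ it is equivalent to $c+(r-1)u\ge0$, which follows from regularity. ∎

**Proof of Lemma 4.2.** Let $\mathbf x$ and $s$ be the bull's position and memory after the trade, and put $\sigma=(-s)^+$. Then $x_2\ge\frac12e^{-M\sigma}$. Lemma 4.1 gives

$$\sigma\le\frac{c-\min\{u,0\}}{r}+O(\delta).$$

Since $u\ge z$, we have $\sigma=O(1)$, and so $\ln(\Omega/x_2)=O(M)$.

If $r>1$, regularity gives

$$c-(r-1)\sigma\ge\frac{c+(r-1)\min\{u,0\}}{r}-O(\delta)\ge1.$$

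Consequently $t^{1-r}\le2^r\Omega e^{M(c-1)}$ for all $t\in[x_2,\Omega]$. This bound also holds for $r\le1$, because then $t^{1-r}\le\Omega$ and $c\ge1$.

Let $\mathbf x'$ be a later position with $x_1'<x_1$. Her utility has not decreased and $x_2'\le\Omega$, so

$$\Omega^{-r}(x_1-x_1')\le\int_{x_1'}^{x_1}t^{-r}\,dt\le e^{-Mc}\int_{x_2}^{\Omega}t^{1-r}\,\frac{dt}t=O(M\Omega e^{-M}).$$

As $\Omega=e^{\delta M}$, we obtain $x_1-x_1'=O\big(Me^{-M(1-(r+1)\delta)}\big)<1$. ∎

### A.2 Proof of Proposition 5.1

We use induction on $t$. By (b) for the earlier periods, $\mathsf H$ begins period $t$ with memory at most $\tau-(t-1)$. The period is funded, so $t\le\tau$. Within the period we proceed word by word, and we maintain that small traders have nonpositive memory between words.

**(I) Whales.** A whale whose memory is at least her conviction has $u\ge c\ge4r$, so her trade is regular. By Lemma 4.1, up to errors $O(\delta)$,

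$$\begin{aligned}&\mathsf H\text{ moves the level from }z\text{ to }h\text{ and loses }h-z^+\text{ memory},\\&\mathsf L\text{ moves the level from }z\text{ to }-a-1\text{ and loses }a+1-(-z)^+\text{ memory}.\end{aligned} \tag{6}$$

Whatever the levels are, the heads of one period cost each whale at most $E$. Both memories therefore stay above $2K$ until the tail of DRAIN, and (6) applies to all these trades.

**(II) Regularity for small traders.** Suppose the level lies in $[-a-1,h]$. Then a register has $u\ge-a-1$, while $\mathsf A$ and $\mathsf S$ have $u\ge-h$. For $r>1$,

$$(h+ra)-(r-1)(a+1)=h+a+1-r\ge4r,\qquad a-(r-1)h=h+1\ge4r.$$

For $r\le1$, we have $c+(r-1)\min\{u,0\}\ge c\ge4r$. So these trades are regular, with enough slack to allow levels within $O(\ell\delta)$ of $[-a-1,h]$. The computations below keep every level in that range.

**(III) Heads.** Run a head under the ideal rule, starting from the actual state at the beginning of the word. The head has length $O(1)$ and the ideal rule is Lipschitz. By Lemma 4.1, the actual and ideal runs differ by $O(\delta)$ throughout the head. We now compute the ideal run using (3).

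Consider a block $\mathsf{LRA}$ or $\mathsf{LRR'A}$. After $\mathsf L$, the level is $-a-1$. A register with memory $s\le0$ replaces the level $z$ by $\max\{z,s\}$, and ends with memory at most $-a$. So $\mathsf A$ meets the level $z=-a-1$ if the registers of the block all hold 0. She meets a level with $|z+a|\le\eta$ if one of them holds 1.

Call the positive part of $\mathsf A$'s memory her *load* $\lambda$. It is 0 at the start of the word. For her trade $u=-z+\lambda$, so the new load is

$$(\lambda-z-a)^+.$$

A block of zeros adds exactly 1 to the load. A block containing a 1 changes it by at most $\eta$.

In the first period, a COPY gate on a state wire reads registers with memory in $[-\delta,0]$. Then $z\in[-\delta,0]$ and the load stays 0, so the wire is read as 1.

Let the *value* of a word be the output of its gate, or $b_t$ for REPORT. After all its blocks, the load satisfies:

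- $\lambda\le3g\eta=1$ if the value is 1;
- $g-1\le\lambda\le2g=a$ for a COPY, AND or OR gate of value 0;
- $\lambda=3g$ for REPORT with value 0.

Next comes $\mathsf{HAHA}$. At each of her two visits $\mathsf A$ meets the level $h$, so $u=\max\{-h,s\}$ for her current memory $s$. Let $\zeta$ be the final level.

- If $\lambda\le1$, her first visit leaves memory at most $(1-a)/r=-h$. The second gives $\zeta=h$.
- If $g-1\le\lambda\le a$, her first visit leaves memory $(\lambda-a)/r$. This lies in $[-h+2r,0]$ because $g-2\ge2r^2$. The second gives $\zeta\in[0,h-2r]$.
- If $\lambda=3g$, her first visit leaves memory $g$. The second gives $\zeta=-g$.

In every case her final memory is at most $-g/r$.

In the head of START, $\mathsf S$ has $u=\max\{-h,s\}\le0$ and produces $\zeta=-u$. Her new memory is at most $-a/r=-h-1/r$, so her actual memory is below $-h$ from her first trade on. Thus $\zeta\in[0,\delta]\subset[0,h-2r]$ in the first period, and $\zeta=h$ afterwards.

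In summary, the ideal head of every gate ends at $\zeta=h$ for value 1, and at some $\zeta\in[0,h-2r]$ for value 0. The small traders who took part end with ideal memories below a negative constant, so their actual memories are negative.

**(IV) Tails of gates.** The tail begins at level $\zeta+O(\delta)$ with $\zeta\in[0,h]$. A register with $s\le0$ that meets level $z$ has $u=\max\{z,s\}\in[z,z^+]$. Hence $|u-\zeta|\le|z-\zeta|$.

While this distance is small, $u$ is below her conviction $h+ra$. By Lemma 4.1, each register then increases the distance of the level from $\zeta$ by at most $O(\delta)$. So the level is $\zeta+O(\ell\delta)$ throughout the tail, and each output register gets memory

$$\frac{\zeta-h-ra}{r}+O(\ell\delta)=-a-\frac{h-\zeta}{r}+O(\ell\delta).$$

The main term equals $-a$ for value 1 and is at most $-a-2$ for value 0. By (4), the error is less than $\eta$. Every output register therefore holds the correct bit.

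Only the tolerance $\eta$ was assumed of the inputs, so errors do not accumulate from gate to gate. A register does not trade between being written and being read, so it keeps its bit. The state wires thus end up carrying $F^t(\mathbf v)$, and the report wires and drain registers receive $b_t$.

**(V) The neutral trader.** If $\mathsf N$ leaves a trade with $x_1'\le x_2'$, then $Z'\ge0$ by (1). Hence $y_1'\le\phi(0)<2$ and $x_1'>x_1-2$. By symmetry, her smaller holding falls by less than 2 in any trade.

After $t\le\tau$ trades, both her holdings are therefore at least $5\tau-2\tau=3\tau$. By (1), she leaves the market at a level $z'=O(\delta)$.

If $b_t=1$, she arrives at a level $z=h+O(\delta)\ge2$. The level falls, so she gives up security 1. She receives $\phi(Mz)-\phi(Mz')$ units of security 2, which lies in $[M,EM]$ by Assumption 1. If $b_t=0$, she arrives at $z=-g+O(\delta)\le-2$ and the symmetric statement holds. This proves (c).

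**(VI) The drain and the totals.** Each drain register meets the level $-a-1+O(\delta)$ and ends with negative memory. Up to $O(\delta)$, she leaves the level unchanged if she holds 0, and raises it by an amount in $[1-\eta,1+\eta]$ if she holds 1. By (6), the next trade costs $\mathsf L$ the same amount of memory, up to $O(\delta)$. The total cost to $\mathsf L$ in the period is thus at most $2K$, so (6) applies throughout. This completes (a).

By (a) and (6), a whale trade in a head costs between $-O(\ell\delta)$ and $\max\{h,a+1\}+O(\delta)$. The period opens with $\mathsf H$ trading from a nonpositive level, which costs her $h-O(\delta)\ge5$. Summing and using (4), the loss of $\mathsf H$ lies in $[1,E]$.

If $b_t=0$, the loss of $\mathsf L$ lies in $[-1,E]$. If $b_t=1$, it lies in

$$[(1-\eta)K-1,\;(1+\eta)K+E]\subset[K/2,2K].$$

This proves (b). ∎

### A.3 Proof of Proposition 5.2

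We use (4) freely to absorb terms bounded by $T_0$ times a fixed polynomial in $q$.

Let period $n+1$ be the first that is not funded, and consider the state at its start. By Proposition 5.1, $n\le\tau$ and both whales still have positive memory. One of them has lost at least $\tau-1-3K$, at a rate of at most $2K$ per period. Hence

$$n-T_0\ge\frac{\tau}{4K}. \tag{7}$$

**(I) The bit $b$ decides which whale has run out.** If $b=0$, the memory of $\mathsf L$ is at least

$$2E\tau-1-2KT_0-E\tau>3K.$$

So $\mathsf H$ has memory below $3K$.

If $b=1$, the memory of $\mathsf L$ is positive and at most $2E\tau+T_0-(n-T_0)K/2$. Since $K=8E^2$, this gives $n\le2T_0+\tau/(2E)$. The memory of $\mathsf H$ is then at least

$$\tau-1-En\ge\tau/2-1-2ET_0>3K.$$

So $\mathsf L$ has memory below $3K$.

**(II) One security stays scarce.** Suppose $b=1$. We bound the amount of security 1 that participants other than $\mathsf N$ can ever give up from now on.

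- The whale $\mathsf L$ holds at most $3KM+1$ units.
- Each other bear has nonpositive memory and holds less than one unit.
- The market maker holds at most $EM\le KM$ units, by Proposition 5.1(a) and Assumption 1.
- Each bull can give up at most one unit. This is Lemma 4.2, which applies to her last trade by Proposition 5.1(a).

So the holding of security 1 by $\mathsf N$ can never grow by more than $\Lambda=4KM+J$.

**(III) The neutral trader confines the price.** Let $\mathbf x$ be her present position. Proposition 5.1(c) and (7) give

$$3\tau\le x_1\le6\tau+T_0EM\le7\tau,\qquad \frac{\tau M}{4K}\le x_2\le6\tau+\tau EM.$$

In particular $x_2/x_1\le EM$. For any later position $\mathbf x'$, step (II) and (2) give

$$x_1'\le7\tau+\Lambda\le8\tau,\qquad x_2'\ge x_2-(EM)^r\Lambda\ge\frac{\tau M}{8K}.$$

By (1), the price after each of her later trades satisfies

$$\frac{p_1}{p_2}\ge\Big(\frac{M}{64K}\Big)^r\ge q.$$

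She trades infinitely often, so $p^*\ge1-1/q$.

If $b=0$, repeat (II) and (III), exchanging the two securities, bulls with bears, and $\mathsf L$ with $\mathsf H$. This gives $p^*\le1/q$. ∎

### A.4 Proofs of Results in Section 3

**Proof of Theorem 3.1.** Take a language in PSPACE and a deterministic polynomial-space machine that decides it and stays in its halting configuration. On a given input, encode configurations by $d_0$ bits, where $d_0$ is polynomial and the first bit indicates acceptance. The transition map has a circuit that can be constructed in polynomial time. The machine halts within $T_0=2^{d_0}$ steps.

Represent each bit together with its complement. By De Morgan's laws, the transition map becomes a circuit $F$ of AND and OR gates on $d=2d_0$ bits. Any constant can be produced from a bit and its complement.

Let $\mathbf v$ encode the initial configuration. Then the promise of Section 5 holds, with $b=1$ exactly when the input is accepted. Build the circuit market with $q\ge1/\varepsilon$ of polynomial size. This takes polynomial time for either market maker, and Proposition 5.2 gives $|p^*-b|\le\varepsilon$. The claims about beliefs and wealths can be read from the table of traders. ∎

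**Proof of Corollary 3.2.** For (i), apply Theorem 3.1 with $\varepsilon/2$ and compare the approximation with $1/2$. For (ii), the certificates and the reduction together would place every PSPACE language in NP. ∎

**Proof of Corollary 3.3.** Let $F$ be the identity on one bit, with $\mathbf v=0$, $T_0=1$ and $q\ge1/\varepsilon$. Proposition 5.2 gives $p^*\le\varepsilon$.

Now delete $\mathsf S$, whose share of the wealth is less than $4^{-q}$, and keep all other parameters. The head of START becomes $\mathsf H$, so START outputs 1 in every period. The proofs in A.2 and A.3 then apply with $\mathbf v$ replaced by 1 and $b_t=1$ for all $t$. They give $p^*\ge1-\varepsilon$. ∎

**Proof of Proposition 3.4.** Write "poly" for a positive bound that is polynomial in $B$ and $\ell$. Let

$$Z_j=\ln\frac{\pi_{1,j}}{\pi_{2,j}}+r\ln\frac{x_{2,j}}{x_{1,j}}$$

be the marginal log-odds of trader $j$.

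View a trade as a continuous movement of $Z$, along which $dx_1=p_2\,dZ$ and $dx_2=-p_1\,dZ$. Then $Z$ and $Z_j$ move toward each other until they meet. All these quantities therefore stay in $[-\ln B,\ln B]$. Utility never decreases, so $\max_ix_{i,j}\ge w_j$. It follows that all traders' holdings stay in $[1/\mathrm{poly},\mathrm{poly}]$.

Along a trade,

$$\frac{dV_j}{dZ}=\pi_{2,j}\,x_2^{-r}\,p_1\,\big(e^{Z_j-Z}-1\big),$$

and $|Z_j-Z|$ is at least the distance that $Z$ has still to move. A trade that moves $Z$ by $\Delta$ thus gains at least $\Delta^2/\mathrm{poly}$ in utility. The total gain of all traders is at most poly.

Hence, for $\xi\in(0,1)$, one of the first $\mathrm{poly}/\xi^2$ periods contains no move larger than $\xi$. At its end, $|Z_j-Z|\le\ell\xi$ for every $j$. The normalized gradient $\mathbf m_j$ of $V_j$ is then within $O(\ell\xi)$ of $\mathbf p$.

Let $\Delta\mathbf x_j$ and $\Delta\mathbf y=-\sum_j\Delta\mathbf x_j$ be the changes from this moment to any later one. Strong concavity of $V_j$ on the range of holdings gives $\mathbf m_j\cdot\Delta\mathbf x_j\ge\|\Delta\mathbf x_j\|^2/\mathrm{poly}$. Concavity of $U$ gives $\mathbf p\cdot\Delta\mathbf y\ge0$. Therefore

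$$\sum_j\|\Delta\mathbf x_j\|^2\le\mathrm{poly}\cdot\sum_j(\mathbf m_j-\mathbf p)\cdot\Delta\mathbf x_j\le\mathrm{poly}\cdot\xi.$$

Since $p_i=e^{-y_i}$, any two later prices differ by at most $\mathrm{poly}\cdot\sqrt\xi$. So the price is within $\varepsilon/2$ of $p^*$ after a number of trades polynomial in $B$, $\ell$ and $1/\varepsilon$.

Each trade solves the scalar equation $Z-Z_j=0$. Its left side has derivative at least 1 in $Z$, so bisection applies. On an inverse-polynomial neighborhood of the trajectory, the new state depends on the old one with a polynomial Lipschitz constant. Polynomially many bits of precision therefore suffice to simulate these trades within $\varepsilon/2$. ∎
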